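# The Complexity of Convex Minimization with Partially Inexact Oracles in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** A partially inexact oracle must evaluate a convex function exactly only if the value at the trial point meets a given target. Otherwise it may return any cut that exceeds the target there. We determine, up to absolute constants, how many calls are needed to minimize a Lipschitz convex function over a Euclidean ball when at most $K$ calls after the first may meet their targets. The result covers every dimension $n$, budget $K\ge1$ and normalized accuracy $\varepsilon\in(0,1)$. A deterministic level bundle method attains the upper bound. The lower bound holds for randomized methods with hard budgets and expected error $\varepsilon$. At high accuracy the complexity is of order $nK\varepsilon^{-1/K}$. We also find the order of the least $K$ that preserves the complexity of an exact oracle. For an average of $m\ge2$ functions with separate oracles, deterministic methods in high dimension need order $m/\varepsilon$ exact evaluations, however many other calls they make, and this order is attained.

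**Keywords** Nondifferentiable optimization · Bundle methods · Inexact oracles · Oracle complexity · Lagrangian relaxation

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be convex and $L$-Lipschitz in the Euclidean norm $|\cdot|$. Let $C$ be a closed convex set that contains a given point $u^0$ and lies within distance $R$ of it. The problem is to approximate

$$f_*:=\min\{f(u):u\in C\}.\tag{1.1}$$

We scale so that $L=R=1$. Errors are thus measured in units of $LR$.

Following Kiwiel [6], an oracle is *partially inexact* if, given a point $u$ and a target $\lambda\in(-\infty,\infty]$, it returns an affine function $\ell$ such that

$$\ell\le f\ \text{ on }\mathbb R^n,\qquad\text{and}\qquad \ell(u)>\lambda\ \text{ or }\ \ell(u)=f(u).\tag{1.2}$$

Note that $|\nabla\ell|\le1$. We say that the call is *exact* if $f(u)\le\lambda$, and *null* otherwise. The answer shows which case occurred.

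The basic example is the *scanning oracle* for the maximum of a finite list of affine pieces. It returns the first piece that exceeds $\lambda$ at $u$ or, if there is none, the first maximizing piece. In Lagrangian relaxation, a null call needs only a good enough solution of the subproblem, whereas an exact call needs a proof of optimality. An implementation may also run its exact solver on a null call when its heuristics fail. We count as exact only the calls on which (1.2) forces exactness.

It is shown in [6] that the proximal bundle method, and the method of Gaudioso et al. [4], retain their convergence with such oracles. The amount of exact work saved is studied there by experiment. The reported saving on large assignment problems is 8%, and the codes are also compared under a cap of 10 or 20 exact evaluations. Later work on oracles with on-demand accuracy [14, 15] greatly widened the class of convergent methods. This leaves the question behind those experiments: what can the best possible method achieve with a given number of exact calls?

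A *$(K,N)$-method* starts with the call $(u^0,\infty)$ and returns a point $\hat u\in C$. On every run, for every $f$ and every oracle satisfying (1.2), it makes at most $N$ calls in all, and at most $K$ exact calls after the first. For $C$ the unit ball about $u^0$, let $\mathcal N_K^{\rm det}(n,\varepsilon)$ be the least $N$ for which a deterministic $(K,N)$-method guarantees $f(\hat u)-f_*\le\varepsilon$. Define $\mathcal N_K^{\rm ran}(n,\varepsilon)$ likewise for randomized methods and the guarantee $\mathbb Ef(\hat u)-f_*\le\varepsilon$.

Our main result determines both quantities. With $\alpha_j:=(1-3^{-j})/2$ and $0^0:=1$, put

$$\Phi_K(n,\varepsilon):=\min\Big\{\big((kn)^k/\varepsilon\big)^{1/(k+\alpha_j)}:\ j,k\in\mathbb Z_+,\ 1\le j+k\le K\Big\}.\tag{1.3}$$

We prove that, for an absolute constant $c>0$ and all $n,K\ge1$ and $\varepsilon\in(0,1)$,

$$c\,\Phi_K(n,\varepsilon)\le\mathcal N_K^{\rm ran}(n,\varepsilon)\le\mathcal N_K^{\rm det}(n,\varepsilon)\le150\,\Phi_K(n,\varepsilon).\tag{1.4}$$

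The upper bound holds for every $C$ as above. Three special cases follow.

| Range | Order of the number of calls |
|---|---|
| $K=1$ | $\min\{n/\varepsilon,\ \varepsilon^{-3}\}$ |
| $\varepsilon^{-1/K}\ge\max\{n,e\}$ | $nK\varepsilon^{-1/K}$ |
| $n\ge\varepsilon^{-2}$ | $\varepsilon^{-2/(1-3^{-K})}$ |

Second, (1.4) tells how much exact work can be saved without changing the order of the total. Let

$$\nu:=\min\{n,\varepsilon^{-2}\},\qquad\Lambda:=\ln\frac1{\varepsilon\sqrt\nu},\qquad\Psi:=\nu(1+\Lambda).\tag{1.5}$$

The complexity with an exact oracle is of order $\Psi$; see [12] for the classical ranges and [1, 13] for the transition between them. We show that order $1+\ln\ln(e\nu)+\Lambda$ exact calls are necessary and sufficient to keep the total at $O(\Psi)$.

Third, these savings depend on giving one target to the whole objective. Suppose $f$ is an average of $m\ge2$ functions, each with its own partially inexact oracle. Then deterministic methods in high dimension need order $m/\varepsilon$ exact calls, even if null calls are free. We give a method that attains this order with $O(m/\varepsilon^2)$ null calls.

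Several ingredients come from earlier work. Our main method is a level method [9], with targets set from a lower estimate as in [4]. Searching from the cheap side is the idea of the egg-dropping puzzle and of posted pricing [7], where a double logarithm also appears. Lazy conditional gradient methods use halving to get $O(\ln(1/\varepsilon))$ expensive answers from a related oracle [2]. Enlarged localization sets serve as potentials in [10]. Our hard instances build on the nested cubes of [12] and the sign-guessing argument of [1]. The additions here are a potential argument for levels that rise, and a random number of decoy rounds that make the null calls at successive levels add up. We know of no earlier bound like (1.4) that is uniform in the dimension.

Section 2 states the method and §3 bounds its work. The hard instances are built in §4, and §5 proves (1.4) and its consequences. Sums are treated in §6.

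## 2 The ascending level method

We first introduce the center that the method uses at high accuracy.

### 2.1 Smoothed volumes and centroids

For a nonempty compact convex set $S\subset\mathbb R^n$, let $P_S$ be the projection onto $S$, and put

$$W(S):=(2\pi)^{-n/2}\int_{\mathbb R^n}e^{-\operatorname{dist}(x,S)^2/2}\,dx .$$

Up to scaling, this is the Wills functional [5]. Let $\operatorname{cen}(S)$ be the mean of the probability density proportional to the integrand.

**Lemma 2.1** (1) *$W$ is monotone and translation invariant, and $W(S)\ge1$.*

(2) *$W(\theta S)\le\theta^nW(S)$ for $\theta\ge1$.*

(3) *If $S$ lies in a ball of radius $r\ge\sqrt n$, then $\ln W(S)\le n+n\ln(r/\sqrt n)$.*

*Proof* Part (1) is clear, since $W=1$ for a singleton. For (2), substitute $x=\theta y$ and use $\operatorname{dist}(\theta y,\theta S)\ge\operatorname{dist}(y,S)$. By (2), it suffices to prove (3) for the ball of radius $\sqrt n$ about $0$. There $\operatorname{dist}(x,S)^2\ge|x|^2/2-n$, so $W(S)\le(2e)^{n/2}\le e^n$. □

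**Lemma 2.2** *The point $\bar x:=\operatorname{cen}(S)$ lies in $S$. Suppose $|g|=1$, and $S'\subset S$ is nonempty, closed and convex, with $\langle g,y-\bar x\rangle\le-6$ for all $y\in S'$. Then $W(S')\le\frac34W(S)$.*

*Proof* The function $V:=\operatorname{dist}(\cdot,S)^2/2$ is convex, and $\nabla V(x)=x-P_Sx$ is 1-Lipschitz. Let $X$ have density proportional to $e^{-V}$. Integration by parts along lines gives

$$\mathbb E(X-P_SX)=0,\qquad \mathbb E\langle g,X-P_SX\rangle^2=\mathbb E\,\partial_g^2V(X)\le1 .$$

Hence $\bar x=\mathbb EP_SX\in S$, and $\langle g,X-P_SX\rangle>3$ has probability at most $1/9$.

A halfspace containing the mean of a log-concave density has probability at least $1/e$ [11, Lem. 5.12]. So with probability at least $1/e-1/9$ we have $\langle g,P_SX-\bar x\rangle\ge-3$, and then $\operatorname{dist}(P_SX,S')\ge3$. Since $S'\subset S$, the projection inequality gives

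$$\operatorname{dist}(x,S')^2\ge\operatorname{dist}(x,S)^2+\operatorname{dist}(P_Sx,S')^2 .$$

Therefore $W(S')/W(S)\le1-(1/e-1/9)(1-e^{-9/2})<3/4$. □

### 2.2 The method

The method runs in phases, each of which ends at its first exact call.

**Algorithm 2.3** (ascending level method)

**Step 0** (*Initialization*). Choose a finite sequence of phases with nonincreasing gaps $\Delta_i>0$, each of *projection* or *centroid* type. Let $\check f$ be the answer to the call $(u^0,\infty)$. Set $f_{\rm low}:=\min_C\check f$, and let $i$ be the first phase.

**Step 1** (*Level updating*). Set $\delta:=\Delta_i/3$. While $\min_C\check f\ge f_{\rm low}+\delta$, increase $f_{\rm low}$ by $\delta$.

**Step 2** (*Trial point*). Let $S:=\{y\in C:\check f(y)\le f_{\rm low}+2\delta\}$. Set $u:=P_Su^0$ in a projection phase, and $u:=(\delta/6)\operatorname{cen}(6S/\delta)$ in a centroid phase.

**Step 3** (*Oracle call*). Obtain $\ell$ from the call $(u,f_{\rm low}+3\delta)$, and set $\check f:=\max\{\check f,\ell\}$.

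**Step 4** (*Phase test*). If the call was null, go to Step 1. Otherwise, if $i$ is the last phase, return $\hat u:=u$. Else increase $i$ by 1 and go to Step 1.

*Remark 2.4* (1) At Step 2 we have

$$f_{\rm low}\le\min_C\check f<f_{\rm low}+\delta,\qquad f_{\rm low}\le f_* .\tag{2.1}$$

Thus $S\neq\emptyset$ and $u\in S\subset C$.

(2) The exact call of phase $i$ certifies that $f(u)-f_*\le f(u)-f_{\rm low}\le\Delta_i$.

(3) For polyhedral $C$, projection phases need only linear and quadratic programming. We count oracle calls, and make no claim about the arithmetic cost of centroids.

## 3 Efficiency

For $M\ge1$ and integers $i\ge0$, put $D_i:=M^{-\alpha_i}$ and $q_i:=M^{3^{-i}}$. Then

$$q_i=MD_i^2,\qquad D_{i-1}/D_i=q_i\quad(i\ge1).\tag{3.1}$$

Define

$$E_K(M):=\min\{D_j(kn/M)^k:\ j,k\in\mathbb Z_+,\ j+k\le K\}.\tag{3.2}$$

For $\varepsilon\in(0,1)$, we have $E_K(M)\le\varepsilon$ if and only if $M\ge\Phi_K(n,\varepsilon)$.

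In this section $M:=\Phi_K(n,\varepsilon)>1$ and $(j,k)$ attains the minimum in (1.3), so $D_j(kn/M)^k=\varepsilon$. We have $kn\le M$, since otherwise $(j,0)$ would be a better pair. If $k\ge1$, let $\rho:=M/(kn)\ge1$. Set

$$\Delta_i:=2^{j-i}D_i\quad(0\le i\le j),\qquad\Delta_{j+i}:=D_j\rho^{-i}\quad(1\le i\le k).\tag{3.3}$$

Phases $1,\dots,j$ are of projection type, and those with $\Delta_i>1$ are skipped. Phases $j+1,\dots,j+k$ are of centroid type.

Initially $f_*-f_{\rm low}\le1$. By Remark 2.4(2), every executed phase $i$ therefore starts with $f_*-f_{\rm low}\le\Delta_{i-1}$. It raises $f_{\rm low}$ at most $3\Delta_{i-1}/\Delta_i$ times. A *segment* is a maximal run of calls with the same $i$ and $f_{\rm low}$, so phase $i$ has at most $4\Delta_{i-1}/\Delta_i$ segments.

Suppose a call at $u$, with level set $S$, is followed by another call in the same segment, with level set $S'$. The first call was null, and hence

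$$S'\subset S,\qquad\langle\nabla\ell,y-u\rangle<-\delta\quad\text{for all }y\in S'.\tag{3.4}$$

### 3.1 Projection phases

**Lemma 3.1** *The projection phases make at most $107M$ calls.*

*Proof* Let $u,u'$ be consecutive trial points of a segment. By (3.4) and the projection inequality,

$$|u'-u^0|^2\ge|u-u^0|^2+|u'-u|^2\ge|u-u^0|^2+\delta^2 .$$

So a segment has at most $1+9/\Delta_i^2\le10/\Delta_i^2$ calls. By (3.1), phase $i$ makes at most $40\Delta_{i-1}/\Delta_i^3=80\cdot4^{i-j}M$ calls. Sum over $i\le j$. □

### 3.2 Centroid phases

**Lemma 3.2** *The centroid phases make at most $36M$ calls.*

*Proof* Assume $k\ge1$, so that $M\ge n$. To each call attach the potential $\Pi:=\ln W(6S/\delta)\ge0$. Since $\Delta_{j+1}\ge nM^{-3/2}$, Lemma 2.1(3) bounds its first value by

$$n\big(1+\ln18+\tfrac32\ln(M/n)\big)\le4M .$$

Consider a call, with its data $\check f,f_{\rm low},\delta,S$ taken at Step 2. Let $y^0$ minimize $\check f$ over $C$. Convexity and (2.1) give, for $r\ge0$,

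$$\{y\in C:\check f(y)\le f_{\rm low}+(2+r)\delta\}\subset y^0+(1+r)(S-y^0).\tag{3.5}$$

There are three possibilities for the next call.

(a) It belongs to the same segment. By (3.4) and Lemma 2.2, $\Pi$ drops by at least $\ln(4/3)$.

(b) It belongs to the same phase and follows $r\ge1$ raises. The model has only increased, so (3.5) and Lemma 2.1 show that $\Pi$ grows by at most $n\ln(1+r)\le nr$. There are at most $3k\rho$ raises, so these increases total at most $3M$.

(c) It opens the next phase. The new level is at most $f_*+2\delta\le f_{\rm low}+5\delta$, and $\delta$ is divided by $\rho$. By (3.5) with $r=3$, $\Pi$ grows by at most $n\ln(4\rho)\le2n\rho$. These increases total at most $2M$.

Thus (a) occurs at most $9M/\ln(4/3)\le32M$ times. The last calls of segments number at most $4k\rho\le4M$. □

### 3.3 Synthesis

**Theorem 3.3** *Let $n,K\ge1$ and $\varepsilon\in(0,1)$. For every problem (1.1) with $L=R=1$ and every oracle satisfying (1.2), Algorithm 2.3 with the gaps (3.3) returns $\hat u\in C$ with $f(\hat u)-f_*\le\varepsilon$. It makes at most $150\,\Phi_K(n,\varepsilon)$ calls, and at most $K$ exact calls after the first.*

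*Proof* There are at most $j+k\le K$ phases, and the last gap is $\varepsilon$. Apply Remark 2.4(2) and Lemmas 3.1 and 3.2. □

## 4 A family of finite min-max problems

In §§4–5, $C$ is the unit ball, $u^0=0$, and $\|\cdot\|$ is the maximum norm. Methods may query any point of $\mathbb R^n$. The objective is the maximum of a random list of affine pieces, drawn independently of the method's coins.

### 4.1 Stages and rounds

The construction maintains a *state* $(z,a,v,H)$, with center $z\in\mathbb R^n$, slope $a\in(0,1]$, level $v\in\mathbb R$ and *headroom* $H>0$, such that

$$\text{every piece listed so far is at most }v\text{ on }\{u:a\|u-z\|\le H\}.\tag{4.1}$$

The *roof* of the state is $\Gamma(u):=v+H+a\|u-z\|$.

We start with the single piece $u\mapsto u_1$ and the state $z=-e_1/2$, $a=1/4$, $v=-1/4$, with some $H\le1/16$. Then (4.1) holds and $\Gamma(0)<0$.

A *stage* has parameters $d\in\{1,\dots,n\}$, $p\in(0,1]$ and $\eta\in(0,1/2]$. It consists of *rounds* $r=1,2,\dots$. In round $r$, set

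$$h:=(1-p)^{r-1}H,\qquad\delta:=ph/2,\qquad w:=v+H-h .$$

Thus the next round's $w$ is the present $w+2\delta$. Draw fresh independent uniform signs $\xi_1,\dots,\xi_d$, and put $\xi_i:=0$ for $i>d$. Append first the pieces

$$w\pm a(u_i-z_i)\quad(i\le d),\qquad w+\delta\pm a(u_i-z_i)\quad(i>d),\tag{4.2}$$

in a fixed order, and then the *signed pieces*

$$w+2\delta+a\xi_i(u_i-z_i),\qquad i=1,\dots,d.\tag{4.3}$$

Independently of everything else, the round is *terminal* with probability $p$. In that case the stage ends, with the new state

$$z':=z-\delta\xi/a,\quad a':=(1-\eta)a,\quad v':=w+\delta+\tfrac23\eta\delta,\quad H':=\tfrac13\eta\delta .\tag{4.4}$$

Between stages we may lower the headroom. This preserves (4.1) and lowers the roof.

A point $u$ *matches* a round if $\xi_i(u_i-z_i)<0$ for all $i\le d$.

**Lemma 4.1** *Let $\Gamma$ and $\Gamma'$ be the roofs before and after a stage.*

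(1) *The new state satisfies (4.1).*

(2) *Every piece of the stage is at most $\Gamma$, and $\Gamma'\le\Gamma$.*

(3) *If $u$ does not match the terminal round, then some piece of that round has value at least $\Gamma'(u)$ at $u$. No piece of a later stage has a larger value at $u$.*

*Proof* Let $w,\delta,\xi$ belong to the terminal round. For $i\le d$ we have $a\xi_i(u_i-z_i')=a\xi_i(u_i-z_i)+\delta$. It follows that the maximum of (4.2)–(4.3) is

$$\kappa(u):=w+\delta+a\|u-z'\| .$$

(1) Let $a'\|u-z'\|\le H'$. Then $a\|u-z'\|\le\frac23\eta\delta$, so $\kappa(u)\le v'$. Pieces from earlier rounds of the stage are at most $w+a\|u-z\|\le\kappa(u)$. Also $a\|u-z\|\le2\delta\le H$, so older pieces are at most $v\le v'$.

(2) Every round has $w+2\delta\le v+H$, which gives the first claim. For the second,

$$\Gamma'(u)=w+\delta+\eta\delta+(1-\eta)a\|u-z'\|\le w+2\delta+a\|u-z\|\le\Gamma(u).$$

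(3) If $\xi_i(u_i-z_i)\ge0$ for some $i\le d$, then $a\|u-z'\|\ge\delta$. Hence $\Gamma'(u)\le\kappa(u)$. By (2), all later pieces are at most $\Gamma'$. □

In particular, the initial call is always answered by the first piece.

### 4.2 Deferred disclosure

Fix the coins of a $(K,N)$-method. Consider a list made of $K$ stages and one *closing piece*

$$v+H+a\xi_0(u_1-z_1),$$

formed from the final state and a fresh sign $\xi_0$. This piece lies below the final roof. We simulate the scanning oracle, disclosing the random choices only as needed.

The *current round* is the first round whose terminal status is undisclosed. A call $(u,\lambda)$ scans the list from the start. Suppose it reaches a signed piece of the current round whose sign is undisclosed.

- If $w+2\delta+a|u_i-z_i|\le\lambda$, the piece cannot exceed $\lambda$, and we skip it.
- Otherwise we *expose* $\xi_i$. With conditional probability at least $1/2$, the piece exceeds $\lambda$ and the call ends.

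A call *passes* the current round if it gets through all its pieces. We then disclose the remaining signs of the round, without counting them as exposures, and disclose whether the round is terminal.

- If the round is not terminal, the scan continues in the next round.
- If it is terminal and $u$ matches it, the simulation *fails* and is abandoned.
- If it is terminal and $u$ does not match it, the call is exact by Lemma 4.1(3). Its answer is determined by the disclosed pieces, and the stage is over.

If the method stops before $K$ stages are over, we finish them with dummy calls $(\hat u,\infty)$, which cause no exposures. At every moment, the undisclosed signs and terminal statuses keep their original independent distributions. Let $G$ be the event that the simulation never fails.

**Lemma 4.2** *Suppose the final state always satisfies $|z|+H/a\le1$. Then $\mathbb E[f(\hat u)-f_*]\ge\frac12\mathbb E[H\mathbf 1_G]$, where $H$ is the final headroom.*

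*Proof* On $G$, when stage $K$ is over, the method has either stopped or used its $K$ exact calls. In the second case, every further call is stopped by a piece that precedes the closing piece. Otherwise the method would exceed its budget on the instance without the closing piece. In both cases $\hat u$ does not depend on $\xi_0$.

So $f(\hat u)\ge v+H$ with conditional probability at least $1/2$. On the other hand, (4.1) gives $f\le v$ at the point $z-\xi_0(H/a)e_1\in C$. □

**Lemma 4.3** *Condition on the history at the start of a stage, and let $x\in(0,1)$. The probability that the simulation fails in this stage, or that its terminal round has $h<xH$, is at most $4pN/d+2^{-d/2}+x$.*

*Proof* Each exposure ends a call with conditional probability at least $1/2$, so the expected number of exposures is at most $2N$. Hence the expected number of rounds passed with at least $d/2$ exposed signs is at most $4N/d$. Each is terminal with conditional probability $p$.

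A terminal round passed with fewer exposed signs is matched with probability at most $2^{-d/2}$. Finally, the first round with $(1-p)^{r-1}<x$ is reached by the construction with probability $(1-p)^{r-1}<x$. □

Over many stages, this union bound would lose a factor depending on their number. The next lemma avoids that loss, however the method spreads its calls.

**Lemma 4.4** *Let $1\le k\le N/n$. Suppose the last $k$ stages have $d=n$, $\eta=1/2$ and $p=kn/(2N)$, with no lowering of headroom after they begin. Condition on a history that reaches them without failure and with headroom $H^\circ$. Then the final headroom satisfies*

$$\mathbb E[H\mathbf 1_G]\ge H^\circ(p/768)^k .$$

*Proof* Let $\theta:=16^{p/n}$. At any moment, let $h$ be the parameter of the current round and $s$ its number of exposed signs. Let $l$ be the number of unfinished stages, and let $t$ be $N$ minus the number of completed calls, dummy calls excluded. Put

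$$Z:=h\,(p/48)^{l}\,\theta^{-s-2t},$$

with $Z:=0$ after failure. At the end, $h$ is the final headroom and $s=l=0$. We check that $Z$ is a submartingale.

An exposure increases $s$ by 1 and, with probability at least $1/2$, decreases $t$ by 1. Its expected factor is at least $(\theta^{-1}+\theta)/2\ge1$. Any other completion of a call only increases $Z$.

Passing a nonterminal round multiplies $Z$ by $(1-p)\theta^s$. Passing a terminal round without a match replaces $h$ by $ph/12$, and so multiplies $Z$ by $4\theta^s$.

If $s<n$, a match has probability at most $1/2$. The expected factor of a pass is then at least $(1-p)^2+2p\ge1$. If $s=n$, it is at least $(1-p)^216^p\ge1$, because $1-p\ge4^{-p}$ on $[0,1/2]$.

The process ends almost surely, and $0\le Z\le H^\circ$. By optional stopping,

$$\mathbb E[H\mathbf 1_G]\ge\mathbb EZ_{\rm end}\ge H^\circ(p/48)^k\theta^{-2N}=H^\circ(p/768)^k .\qquad\square$$

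## 5 Lower bounds

Fix a randomized $(K,N)$-method. In this section $M:=2^{30}N$, and $D_i,q_i,E_K(M)$ are as in (3.1)–(3.2). Let $J$ be the largest $j\in\{0,\dots,K\}$ with $q_j\ge\max\{2^{30},M/n\}$. It exists because $q_0=M$. Put $k:=K-J$. By (3.1),

$$D_{J+1}^2<\max\{1/N,1/n\}\qquad\text{if }k\ge1.\tag{5.1}$$

We bound the error averaged over a random instance, for each value of the method's coins. Some fixed instance then has at least this expected error.

### 5.1 The case of few exact calls

**Lemma 5.1** *If $kn\le N$, then on some instance $\mathbb Ef(\hat u)-f_*\ge2^{-27}E_K(M)$.*

*Proof* Put $b:=2^{-16}$, $\omega_j:=2^{j-J}$ and $H_j:=b\,\omega_j^4D_j$ for $0\le j\le J$. Start with headroom $H_0$. For $1\le j\le J$, give stage $j$ the parameters

$$d_j:=\Big\lceil\frac{M}{\omega_j^3q_j}\Big\rceil,\qquad p_j:=\frac{2^{13}}{\omega_j^2q_j},\qquad\eta_j:=\frac{\omega_j}4 .$$

After stage $j$, lower the headroom to $H_j$ if it is larger. Since $q_{j-1}=q_j^3\ge8q_j$ for $j\le J$, we have $\omega_j^3q_j\ge q_J$. Hence $d_j\le n$ and $p_j\le1$.

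If $k\ge1$, set $p:=kn/(2N)$, lower the headroom to $bD_{J+1}/p$ if it is larger, and append the $k$ stages of Lemma 4.4. In all cases, finish with the closing piece.

We first verify the hypothesis of Lemma 4.2. As $\sum\eta_j\le1/2$, the slope is at least $1/8$ through the end of stage $J$. In stage $j\le J$,

$$\delta\le p_jH_{j-1}/2=2^8b\,\omega_j^2D_j,\qquad d_j\le2\omega_j^{-3}D_j^{-2}.$$

So the center moves by $\delta\sqrt{d_j}/a\le2^{11}b\sqrt{2\omega_j}$. These moves total at most $2^{14}b=1/4$.

If $k\ge1$, then $n\le N$, and (5.1) gives $D_{J+1}\sqrt n<1$. Stage $J+1$ then moves the center by at most $4b$. Each of the last $k$ stages divides $H/a$ by at least 12, so their moves total at most $5b$. The final $H/a$ is at most $8b$. Thus $|z|+H/a\le3/4+13b<1$.

Next apply Lemma 4.3 to stage $j\le J$, with $x=\omega_j/16$. We have $4p_jN/d_j\le2^{-15}\omega_j$. Since $d_j\ge M^{2/3}/\omega_j$, we also have $2^{-d_j/2}\le2/d_j\le2^{-19}\omega_j$. The exceptional probabilities therefore sum to at most $\sum_j\omega_j/8\le1/4$.

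Outside the exceptional events, a stage that starts with headroom $H_{j-1}$ produces headroom at least $\omega_j^2p_jH_{j-1}/384\ge H_j$. So with probability at least $3/4$, the first $J$ stages end without failure and with headroom $H_J=bD_J$.

If $k=0$, Lemma 4.2 gives expected error at least $\frac38bD_J\ge\frac38bE_K(M)$. If $k\ge1$, then $p/768\ge kn/M$, and Lemmas 4.2 and 4.4 give expected error at least

$$\frac{3b}8\min\Big\{D_J,\frac{D_{J+1}}p\Big\}\Big(\frac p{768}\Big)^k\ge2^{-27}\min\Big\{D_J\Big(\frac{kn}M\Big)^k,\ D_{J+1}\Big(\frac{kn}M\Big)^{k-1}\Big\}.$$

Compare with the pairs $(J,k)$ and $(J+1,k-1)$ in (3.2). □

### 5.2 The case of many exact calls

Here the classical bound for an exact oracle suffices. We include its short proof, which follows [1].

**Lemma 5.2** *If $kn>N$, then on some instance $\mathbb Ef(\hat u)-f_*\ge2^{-27}E_K(M)$.*

*Proof* Let $d:=\min\{n,4N\}$ and $T:=\lceil4N/d\rceil$. Start with $H=1/(16\sqrt d)$. Use $T$ stages with this $d$, $p=1$ and $\eta=1/2$, and no closing piece. The center moves by at most $\frac18\sum_{i\ge0}6^{-i}<\frac12$, so it stays in $C$. The final headroom is $12^{-T}/(16\sqrt d)$. Let the oracle always return the first maximizing piece.

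Treat $\hat u$ as one more query. For a query $u$ after the initial one, go to the first stage that has undisclosed signs. Expose them in order of decreasing $|u_i-z_i|$, with ties in increasing $i$, until one has $\xi_i(u_i-z_i)\ge0$. If none does, continue in the next stage.

Once such a sign is found, the answer is determined. Indeed, later stages are irrelevant by Lemma 4.1(3), and the undisclosed pieces of this stage are either smaller at $u$ or tied and later in the list.

The expected number of exposures is at most $2N$, and there are $Td\ge4N$ signs. So with probability at least $1/2$, some sign remains undisclosed at the end. In that case $\hat u$ fails to match some round. For the final state, Lemma 4.1 then gives $f(\hat u)\ge\Gamma(\hat u)\ge v+H$, while $f_*\le f(z)\le v$.

Put $k':=\lfloor N/n\rfloor$. Since $T\le4k'+4$, the expected error is at least $12^{-4k'-4}/(64\sqrt N)$. Since $k'\le k-1$, (3.2) and (5.1) give

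$$E_K(M)\le D_{J+1}(k'n/M)^{k'}\le\sqrt{(k'+1)/N}\;2^{-30k'}\le12^{-4k'}/\sqrt N .$$

The claim follows from $12^{-4}/64\ge2^{-27}$. □

### 5.3 Synthesis

**Theorem 5.3** *There is an absolute constant $c>0$ such that, for all $n,K\ge1$ and $\varepsilon\in(0,1)$,*

$$c\,\Phi_K(n,\varepsilon)\le\mathcal N_K^{\rm ran}(n,\varepsilon)\le\mathcal N_K^{\rm det}(n,\varepsilon)\le150\,\Phi_K(n,\varepsilon).$$

*Proof* Theorem 3.3 gives the upper bound. Suppose a randomized $(K,N)$-method has expected error at most $\varepsilon$ on every instance. By Lemmas 5.1 and 5.2, $E_K(M)\le2^{27}\varepsilon$.

If the minimum in (3.2) is attained at $(0,0)$, then $\Phi_K\le\varepsilon^{-3}\le2^{81}$. Otherwise the minimizing pair has an exponent of at most 3 in (1.3), and $\Phi_K\le2^{81}M$. In either case $\Phi_K\le2^{111}N$. □

It remains to read off the consequences stated in §1.

**Corollary 5.4** (1) $\Phi_1=\min\{n/\varepsilon,\varepsilon^{-3}\}$.

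(2) *If $x:=\varepsilon^{-1/K}\ge\max\{n,e\}$, then $nKx/4\le\Phi_K\le nKx$.*

(3) *If $n\ge\varepsilon^{-2}$, then $\Phi_K=\varepsilon^{-2/(1-3^{-K})}$.*

*Proof* Part (1) is immediate.

(2) Since $x\ge e$, the function $s\mapsto sx^{A/s}$ is nonincreasing on $(0,A]$. Taking $A=K$ shows that the best pair with $j=0$ gives $nKx$.

For $j\ge1$, let $s:=k+\frac12\le A:=K-\frac12$. We have $1/\varepsilon\ge\sqrt n\,x^A$ and $k^{k/s}\ge s/2$. So the pair $(j,k)$ gives at least

$$nk^{k/s}x^{A/s}\ge nAx/2\ge nKx/4.$$

(3) The pair $(K,0)$ gives the stated value. If $1\le M<\varepsilon^{-1/\alpha_K}$, then $D_i>\varepsilon$ for all $i\le K$, and so $n/M>1/q_i$. By (3.1), $D_j(kn/M)^k\ge D_{j+k}>\varepsilon$ for every pair. □

**Corollary 5.5** *In the notation of (1.5), the following hold.*

(1) *$\Phi_K\ge\Psi/3$ for every $K$.*

(2) *$\Phi_K\le e\Psi$ if $K\ge\lceil\log_3\ln(e\nu)\rceil+\lceil\Lambda\rceil$.*

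(3) *If $\Phi_K\le A\Psi$ with $A\ge1$, then $1+\Lambda\le9AK$ and $\ln\ln(e\nu)\le K\ln(78A)$.*

*Proof* For (2), take $M=e\Psi$, $j=\lceil\log_3\ln(e\nu)\rceil$ and $k=\lceil\Lambda\rceil$. Then $D_j\le(e\nu)^{-\alpha_j}\le\nu^{-1/2}$. Also $(kn/M)^k\le e^{-\Lambda}$, because $\nu=n$ whenever $\Lambda>0$. Hence $E_K(M)\le\varepsilon$.

Now let $M\ge\Phi_K$ and $y:=M/\nu$. Taking logarithms in $E_K(M)\le\varepsilon$ gives, for some $j+k\le K$,

$$\Lambda+\tfrac12\,3^{-j}\ln M\le\tfrac12\ln y+k\ln(y/k).\tag{5.2}$$

The right side is at most $\frac12\ln y+y/e$. This forces $y>1/2$ and $\Lambda\le y$, so $1+\Lambda\le3y$. That proves (1).

For (3), take $y=A(1+\Lambda)$. Since $\ln t\le\sqrt t$, the right side of (5.2) is at most $2\sqrt{Ky}$. Thus $1+\Lambda\le3\sqrt{Ky}$, that is, $1+\Lambda\le9AK$. Then (5.2) gives $3^{-K}\ln\nu\le12AK$, whence $\ln(e\nu)\le(78A)^K$. □

*Remark 5.6* (1) Fix $n$ and let $\varepsilon\to0$. By Corollary 5.4(2), a total number of calls polynomial in $\ln(1/\varepsilon)$ is possible exactly when $K=\Omega(\ln(1/\varepsilon)/\ln\ln(1/\varepsilon))$.

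(2) The constants have not been optimized.

(3) The lower bound uses hard budgets and expected error. We do not claim (1.4) for budgets that hold only on average, or for methods that need only succeed with constant probability.

## 6 Using separate oracles for a sum

Dual functions are often sums, as in the assignment problems of [6]. Let $f=\frac1m\sum_{i=1}^mf_i$ with $m\ge2$, where each $f_i$ is convex and 1-Lipschitz on $\mathbb R^n$ and has its own oracle (1.2). A call now addresses one component, at any point of $\mathbb R^n$. All components are first evaluated exactly at $u^0$, and these $m$ calls are not counted below.

The next method is Douglas–Rachford splitting [3], with the target rule of [4] in its inner loop. Its counts of outer and inner steps parallel those of communication sliding [8].

**Algorithm 6.1** (decomposition method)

**Step 0** (*Initialization*). Choose an integer $T\ge1$ and set $\gamma:=1/T$. For each $i$, set $z_i:=u^0$ and let $\check f_i$ be the initial answer.

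**Step 1** (*Inner loops*). For each $i$, compute $x_i:=\arg\min\{\check f_i+\frac12|\cdot-z_i|^2\}$, and call oracle $i$ at $x_i$ with target $\check f_i(x_i)+\gamma$. After a null call, add the cut to $\check f_i$ and repeat. End the inner loop at the first exact call.

**Step 2** (*Coordination*). Set $y:=P_C\big(\frac1m\sum_i(2x_i-z_i)\big)$, and then $z_i:=z_i+y-x_i$ for each $i$.

**Step 3** (*Loop*). After $T$ iterations, return the average $\hat u$ of the points $y$. Until then, go to Step 1.

**Theorem 6.2** (1) *Algorithm 6.1 makes $mT$ exact calls and at most $144mT^2$ null calls, and $f(\hat u)-f_*\le3/T$.*

(2) *Let $C$ be the unit ball about $u^0=0$, let $T\ge1$ be an integer, and let $n>mT$. Suppose a deterministic method always terminates, with fewer than $T\lfloor m/2\rfloor$ exact calls. Then its error is at least $1/(8(T+1))$ on some instance, regardless of its number of null calls.*

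*Proof* (1) Give $(\mathbb R^n)^m$ the inner product $\frac1m\sum_i\langle x_i,x_i'\rangle$, and identify a point of $\mathbb R^n$ with its $m$-fold repetition. The function $F(x):=\frac1m\sum_if_i(x_i)$ is then 1-Lipschitz.

Let $u^*$ solve (1.1). In one iteration, put $d:=y-x$ and $z^+:=z+d$. Step 1 ends with $z_i-x_i\in\partial\check f_i(x_i)$ and $f_i(x_i)\le\check f_i(x_i)+\gamma$. Step 2 gives $\langle2x-z-y,y-u^*\rangle\ge0$. Therefore

$$\begin{aligned}F(x)-\gamma-f_*&\le\langle z-x,x-u^*\rangle+\langle2x-z-y,y-u^*\rangle\\&=\tfrac12\big(|z-u^*|^2-|z^+-u^*|^2-|d|^2\big).\end{aligned}$$

Let $r$ be the final value of $|z-u^*|$. The average of the points $x$ lies within $(1+r)/T$ of $\hat u$. Summing and using convexity, we get

$$T\big(f(\hat u)-f_*\big)+\tfrac12\sum|d|^2\le1+\tfrac12-\tfrac12r^2+1+r\le3 .\tag{6.1}$$

This proves the error bound.

To count null calls, consider the nonnegative gap

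$$\beta_i:=\min\{f_i+\tfrac12|\cdot-z_i|^2\}-\min\{\check f_i+\tfrac12|\cdot-z_i|^2\}.$$

Suppose a null call moves $x_i$ by a distance $s$. Strong convexity shows that $\beta_i$ drops by at least $s^2/2$. The new cut and $|x_i-z_i|\le1$ show that it drops by at least $\gamma-2s$. So it drops by at least $\gamma^2/32$.

Initially $\beta_i\le1/2$. After Step 2, bound the first minimum by evaluating at $x_i$. Bound the second from below by linearizing $\check f_i$ at $x_i$, with slope $g_i:=z_i-x_i$ for the old $z_i$. The next inner loop thus starts with

$$\beta_i\le\gamma+\tfrac12|z_i^+-x_i-g_i|^2=\gamma+\tfrac12|d_i|^2 .$$

By (6.1), the starting gaps total at most $m(\frac12+1+3)$. Hence there are at most $144mT^2$ null calls.

(2) We adapt the instance of Woodworth and Srebro [16, §4.1], letting only exact calls advance its rounds. With $b:=(T+1)^{-1/2}$, orthonormal vectors $v_0,\dots,v_T$ and $\theta_{ir}\in\{0,1\}$, put

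$$f_i(u):=\tfrac12|b-\langle v_0,u\rangle|+\frac1{4\sqrt T}\sum_{r=1}^T\theta_{ir}|\langle v_{r-1}-v_r,u\rangle| .$$

These functions are convex and 1-Lipschitz. They vanish at $b\sum_rv_r\in C$, so $f_*=0$.

Fix $v_0$. During round $r$, answer each call with a tangent of $f_i$ truncated to the terms of index less than $r$. The round ends after $\lfloor m/2\rfloor$ exact calls. Then set $\theta_{ir}=0$ precisely for the components that had an exact call in this round. Choose $v_r$ orthogonal to the earlier vectors and to all points of exact calls so far.

Omitted terms are nonnegative, so every answer is a minorant of the final $f_i$. They vanish at the points of exact calls to that component, so (1.2) holds.

The method stops in some round $r\le T$. Close this round and the remaining ones in the same way, with the new vectors also orthogonal to $\hat u$. All these choices are possible because $n>mT$. Each term occurs in at least half of the components, and $\langle v_T,\hat u\rangle=0$. The triangle inequality now gives

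$$f(\hat u)\ge\frac b{8\sqrt T}\ge\frac1{8(T+1)}.\qquad\square$$

*Remark 6.3* With one oracle for the whole sum, a single exact call after initialization suffices for any accuracy, by Theorem 3.3. With two separate oracles in high dimension, deterministic methods need order $1/\varepsilon$. This supports the design in [6, §8.1], where the heuristic values of all subproblems are added before they are compared with the target.

## References

1. Braun, G., Guzmán, C., Pokutta, S.: Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. IEEE Trans. Inf. Theory 63, 4709–4724 (2017)
2. Braun, G., Pokutta, S., Zink, D.: Lazifying conditional gradient algorithms. arXiv:1610.05120
3. Eckstein, J., Bertsekas, D.P.: On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. Math. Program. 55, 293–318 (1992)
4. Gaudioso, M., Giallombardo, G., Miglionico, G.: An incremental method for solving convex finite min-max problems. Math. Oper. Res. 31, 173–187 (2006)
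5. Hadwiger, H.: Das Wills'sche Funktional. Monatsh. Math. 79, 213–221 (1975)
6. Kiwiel, K.C.: Bundle methods for convex minimization with partially inexact oracles. Technical report, Systems Research Institute, Warsaw (2009, revised 2010)
7. Kleinberg, R., Leighton, T.: The value of knowing a demand curve: bounds on regret for online posted-price auctions. In: Proc. FOCS (2003)
8. Lan, G., Lee, S., Zhou, Y.: Communication-efficient algorithms for decentralized and stochastic optimization. Math. Program. 180, 237–284 (2020)
9. Lemaréchal, C., Nemirovskii, A., Nesterov, Yu.: New variants of bundle methods. Math. Program. 69, 111–147 (1995)
10. Liu, A., Paes Leme, R., Schneider, J.: Optimal contextual pricing and extensions. In: Proc. SODA (2021)
11. Lovász, L., Vempala, S.: The geometry of logconcave functions and sampling algorithms. Random Struct. Algorithms 30, 307–358 (2007)
12. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
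13. Obozov, M., Gasnikov, A.: Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288 (2026)
14. de Oliveira, W., Sagastizábal, C.: Level bundle methods for oracles with on-demand accuracy. Optim. Methods Softw. 29, 1180–1209 (2014)
15. de Oliveira, W., Sagastizábal, C., Lemaréchal, C.: Convex proximal bundle methods in depth: a unified analysis for inexact oracles. Math. Program. 148, 241–277 (2014)
16. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: Advances in Neural Information Processing Systems 29 (2016). arXiv:1605.08003
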